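# ON THE UNDECIDABILITY OF THE WEAKEST GRADIENT CONDITION FOR THE GUIGNARD CONSTRAINT QUALIFICATION IN MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the values and gradients of the constraint functions at a feasible point of a mathematical program with vanishing constraints, we ask whether the Guignard constraint qualification must hold there, whatever the higher-order terms are. For ordinary nonlinear programs, and for the Abadie constraint qualification, linear programming settles the corresponding question. We show that no algorithm settles the present one. More precisely, let $\kappa$ be the number of independent linear relations among the gradients of the equality constraints and of the controlling functions $H_i$ with $H_i=0\le G_i$ at the point. For rational data and fixed $\kappa$, with the numbers of variables and constraints unrestricted, the question is decidable if and only if $\kappa\le2$. The proof rests on an exact first-order condition: given data belong to a local minimizer of some program if and only if a nonzero abnormal multiplier can be chosen continuously over a certain union of polyhedra of descent directions.

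**Key Words:** Mathematical programs with vanishing constraints, Guignard constraint qualification, Abadie constraint qualification, Fritz John conditions, undecidability

## 1 Introduction

This paper is about the *mathematical program with vanishing constraints* (MPVC)

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_i(x)\le0\quad(i=1,\dots,m),\\ & h_j(x)=0\quad(j=1,\dots,p),\\ & H_i(x)\ge0,\quad G_i(x)H_i(x)\le0\quad(i=1,\dots,l),\end{array}\tag{1}$$

with continuously differentiable functions on $\mathbb R^n$. Achtziger and Kanzow [1] introduced this model for problems of structural design.

The Guignard constraint qualification (GCQ) is the weakest condition on the constraints under which local minimizers are Karush-Kuhn-Tucker points [7]. Hoheisel and Kanzow [9] found that it suits MPVCs much better than the Abadie constraint qualification (ACQ). They derived GCQ from a linear independence condition, MPVC-LICQ. They then weakened this to MPVC-ACQ together with partial MPVC-LICQ or with a still milder assumption, called (A2). Benko and Gfrerer [2] refined the resulting stationarity conditions under a generalized Guignard condition, and Niederer et al. [10] extended the approach of [9] to blocks of vanishing constraints.

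A condition like MPVC-LICQ is attractive because it involves only the gradients at the point. The refinements add a hypothesis on the tangent cone, which is usually verified by another gradient condition. This raises a question: how far can such results be pushed? Is there a test that recognizes *all* configurations of gradients that guarantee GCQ?

Without vanishing constraints there is one: either the Mangasarian-Fromovitz constraint qualification (MFCQ) holds or the linearized cone is trivial. For MPVCs, we determine the weakest gradient condition for GCQ and find that it is topological. We then prove that it is undecidable for rational data. The threshold is sharp in terms of a corank $\kappa$ defined in Section 2: the condition is decidable for $\kappa\le2$ and undecidable for each fixed $\kappa\ge3$. In particular, every sufficient gradient condition with finite, machine-checkable certificates misses infinitely many configurations that guarantee GCQ. To our knowledge, this question has not been considered before.

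Two other lines of work are close to ours. Gfrerer [6] attaches Fritz John multipliers to the individual critical directions of a disjunctive program. Our condition also uses multipliers that depend on a direction, and it becomes exact because the dependence is required to be continuous. Franek and Krčál [5] related robust solvability of equations to the extension problem for maps into spheres. They deduced undecidability from a theorem of Čadek et al. [4], and they obtained decidability for at most two equations. We borrow this strategy. In [5], however, the input contains a simplicial complex or nonlinear functions, and the perturbations have a prescribed size. Here the input is a list of vectors, the perturbations are of higher order, and all objective functions must be handled at once.

Section 2 fixes the setting, and Section 3 treats ACQ. Section 4 contains the characterization for GCQ and the decidable cases. Undecidability is proved in Section 5, and Section 6 discusses the limits of the results.

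We write $C^*:=\{c\mid c^Td\ge0\ \forall d\in C\}$ for the dual of a cone, $\Pi_C$ for the Euclidean projection onto a closed convex set, $\mathbb B_R$ for the closed ball of radius $R$ about $0$, and $t_+:=\max\{t,0\}$. The set of ordered partitions $(\beta_1,\beta_2)$ of a set $I$ is $\mathcal P(I)$.

## 2 Preliminaries

Let $x^*$ be feasible for (1). Let $\mathcal T$ be the Bouligand tangent cone of the feasible set at $x^*$, and let $\mathcal L\supseteq\mathcal T$ be the linearized cone of (1), viewed as an ordinary nonlinear program. ACQ means $\mathcal T=\mathcal L$, and GCQ means $\mathcal T^*=\mathcal L^*$.

**Definition 2.1** *A* realization *is a system of $C^1$ functions having the same values and gradients at $x^*$ as $g,h,G,H$. The gradients* force *a constraint qualification if it holds at $x^*$ for every realization.*

All realizations share $\mathcal L$, while $\mathcal T$ varies. By definition, forcing GCQ is the weakest condition on the values and gradients that implies GCQ.

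We first normalize the problem. Near $x^*$, and in every realization, the $i$-th pair of constraints in the last line of (1)

- is equivalent to $G_i\le0$ if $H_i(x^*)>0=G_i(x^*)$,
- is equivalent to $-H_i\le0$ if $H_i(x^*)=0>G_i(x^*)$,
- is equivalent to $H_i=0$ if $H_i(x^*)=0<G_i(x^*)$,
- holds automatically if $H_i(x^*)>0>G_i(x^*)$.

We move these constraints into $g$ and $h$ and delete inactive ones. This changes neither $\mathcal T$ nor $\mathcal L$. **From now on, $x^*=0$ and all constraint functions vanish at $0$.** Gradients without an argument are taken at $0$, and $I:=\{1,\dots,l\}$. Then

$$\mathcal L=\{d\mid\nabla g_i^Td\le0\ \forall i,\ \ \nabla h_j^Td=0\ \forall j,\ \ \nabla H_i^Td\ge0\ \forall i\}.$$

As in [9], the feasible set is the union of the *branches*

$$g(x)\le0,\quad h(x)=0,\quad H_i(x)\ge0,\ G_i(x)\le0\ \ (i\in\beta_1),\quad H_i(x)=0\ \ (i\in\beta_2),$$

where $\beta=(\beta_1,\beta_2)\in\mathcal P(I)$. The union of their linearized cones is $\mathcal L_{MPVC}$. The conditions $\mathcal T=\mathcal L_{MPVC}$ and $\mathcal T^*=\mathcal L_{MPVC}^*$ are called MPVC-ACQ and MPVC-GCQ.

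**Definition 2.2** *Put $\Phi:=(h,H)$, $A:=\Phi'(0)$ and*

$$W:=\ker A^T=\Big\{(\mu,\eta)\ \Big|\ \sum_j\mu_j\nabla h_j+\sum_i\eta_i\nabla H_i=0\Big\}.$$

*The* corank *of the data is $\kappa:=\dim W$.*

We need a version of the classical carrier lemma, cf. [3]. For a family of sets $U_\beta$ and a nonempty set $B$ of indices, write $U_B:=\bigcap_{\beta\in B}U_\beta$.

**Lemma 2.3** *Let $(U_\beta)$ and $(Y_\beta)$ be finite families of closed subsets of two Euclidean spaces. Suppose that whenever $U_B\ne\emptyset$, the set $Y_B$ is nonempty and is either convex or a contractible finite simplicial complex. Then there is a continuous map $r:\bigcup U_\beta\to\bigcup Y_\beta$ with $r(U_\beta)\subseteq Y_\beta$ for all $\beta$.*

**Proof.** Let $U^k$ be the union of the sets $U_B$ with $|B|\ge k$. It is empty for large $k$. Suppose that $r$ has been defined on $U^{k+1}$ with the required property, and let $|B|=k$ and $U_B\neq\emptyset$. Then $r$ maps the closed set $U_B\cap U^{k+1}$ into $Y_B$. Since $Y_B$ is an absolute retract, this map extends continuously to $U_B\to Y_B$. Two such sets with different $B$ meet only inside $U^{k+1}$, so the extensions fit together on $U^k$. Descending induction on $k$ finishes the proof. □

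## 3 Gradient Conditions for Abadie CQ

We begin with ACQ, where the answer is elementary and serves as a comparison.

**Proposition 3.1** *The gradients force ACQ if and only if $\mathcal L=\{0\}$ or both of the following hold:*

*(a) MFCQ holds for the branch $(I,\emptyset)$.*

*(b) $\nabla G_i^Td\le0$ for all $d\in\mathcal L$ and $i\in I$.*

**Proof.** The case $\mathcal L=\{0\}$ is trivial. Under (b), the linearized cone of the branch $(I,\emptyset)$ is $\mathcal L$, and (a) places it inside $\mathcal T$.

Conversely, let ACQ be forced and $\mathcal L\ne\{0\}$. Suppose that the system $g\le0$, $h=0$, $H\ge0$ violates MFCQ. Then there is $(\alpha,\mu,\eta)\ne0$ with $\alpha,\eta\ge0$ and $\sum\alpha_i\nabla g_i=A^T(\mu,\eta)$. Take $g_i(x):=\nabla g_i^Tx+\|x\|^2$ and $\Phi(x):=Ax-\|x\|^2(\mu,\eta)$. Every feasible $x$ satisfies

$$0\le(\mu,\eta)^T\Phi(x)-\alpha^Tg(x)=-\|x\|^2\Big(\|\mu\|^2+\|\eta\|^2+\sum\alpha_i\Big).$$

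Hence $\mathcal T=\{0\}$, and even GCQ fails.

So the $\nabla h_j$ are linearly independent, and the vectors $d\in\mathcal L$ with all $\nabla g_i^Td<0$ and all $\nabla H_i^Td>0$ are dense in $\mathcal L$. If $l=0$, we are done. Otherwise, take $G_i(x):=\nabla G_i^Tx+\|x\|^2$ and all other functions linear. Each such $d$ is a limit of vectors $x^k/t_k$ with $x^k$ feasible and $t_k\downarrow0$. For large $k$ we have $g(x^k)<0$ and $H(x^k)>0$, hence $\nabla G_i^Tx^k\le-\|x^k\|^2<0$ for all $i$. The vector $x^k$ verifies (a). Passing to the limit and using density gives (b). □

These conditions can be checked by polynomially many linear programs. For $l=0$, the proof also shows that GCQ is forced exactly when MFCQ holds or $\mathcal L=\{0\}$, a fact that we regard as folklore.

## 4 Gradient Conditions for Guignard CQ

Let $c\in\mathbb R^n$, to be thought of as $\nabla f(0)$. For $\beta\in\mathcal P(I)$, define a polyhedron of descent directions and a cone of abnormal multipliers by

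$$\begin{aligned}D_\beta(c):=\{d\mid\ &c^Td\le-1,\quad\nabla g_i^Td\le-1\ \ \forall i,\quad\nabla h_j^Td=0\ \ \forall j,\\ &\nabla H_i^Td\ge0,\ \ \nabla G_i^Td\le-1\ \ (i\in\beta_1),\quad\nabla H_i^Td=0\ \ (i\in\beta_2)\},\\ \Lambda_\beta:=\{(\mu,\eta)&\in W\mid\eta_i\ge0\ \ (i\in\beta_1)\}.\end{aligned}$$

Put $D(c):=\bigcup_\beta D_\beta(c)$.

**Definition 4.1** *A* multiplier field *for $c$ is a continuous map $\lambda:D(c)\to W\setminus\{0\}$ such that $\lambda(D_\beta(c))\subseteq\Lambda_\beta$ for all $\beta$. If $D(c)=\emptyset$, the empty map counts as a multiplier field.*

If a field exists, then for each $\beta$ either $D_\beta(c)=\emptyset$ or $\Lambda_\beta\ne\{0\}$. By Motzkin's theorem of the alternative, this gives the Fritz John conditions for every branch. Continuity couples the branches. The next theorem shows that no first-order necessary condition can say more.

**Theorem 4.2** *For $c\in\mathbb R^n$, the following statements are equivalent:*

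*(a) Some realization satisfies $c\in\mathcal T^*$.*

*(b) There is a multiplier field for $c$.*

*(c) For some $C^\infty$ realization, $0$ is a strict local minimizer of $f(x):=c^Tx+\|x\|^2$.*

**Proof.** (c) $\Longrightarrow$ (a) is the basic necessary optimality condition.

(b) $\Longrightarrow$ (c): Let $\lambda$ be a field. Obtain $Q_\beta$ from $D_\beta(c)$ by relaxing the conditions on $h$ and $H$ to

$$|\nabla h_j^Td|\le\varepsilon,\qquad\nabla H_i^Td\ge-\varepsilon\ \ (i\in\beta_1),\qquad|\nabla H_i^Td|\le\varepsilon\ \ (i\in\beta_2).$$

By Farkas' lemma, an inconsistent linear system remains inconsistent under small changes of its right-hand side. We can thus fix $\varepsilon>0$ such that $Q_B\ne\emptyset$ implies $D_B(c)\ne\emptyset$ for all $B$. Composing $\lambda$ with the map from Lemma 2.3 gives a continuous map $\tilde\lambda$ on $Q:=\bigcup Q_\beta$ with $\tilde\lambda(Q_\beta)\subseteq\Lambda_\beta\setminus\{0\}$. Gluing locally constant maps by a partition of unity, we obtain a $C^\infty$ map $\nu:\mathbb R^n\to\mathbb R^{p+l}$ with $\tilde\lambda(d)^T\nu(d)>0$ on the closed set $Q$.

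Let $(\chi_k)_{k\ge1}$ be a smooth, locally finite partition of unity on $\mathbb R^n\setminus\{0\}$ with compact supports. Put $\psi(0):=0$ and

$$\psi(x):=\sum_k\delta_k\chi_k(x)\,\nu\big(x/\|x\|^2\big)\qquad(x\neq0).$$

Here $\delta_k>0$ is so small that the $k$-th term has $C^k$ norm at most $2^{-k}$ and is bounded by $2^{-k}\varepsilon\|x\|^2$. Then $\psi\in C^\infty$ and $\|\psi(x)\|\le\varepsilon\|x\|^2$. Consider the realization

$$g_i(x):=\nabla g_i^Tx+\|x\|^2,\qquad G_i(x):=\nabla G_i^Tx+\|x\|^2,\qquad\Phi(x):=Ax-\psi(x).$$

Suppose that $x\ne0$ lies in the branch $\beta$ and that $f(x)\le0$. Dividing all these conditions by $\|x\|^2$ shows that $d:=x/\|x\|^2\in Q_\beta$. Since $\tilde\lambda(d)\in\Lambda_\beta$, we obtain the contradiction

$$0\le\tilde\lambda(d)^T\Phi(x)=-\tilde\lambda(d)^T\psi(x)<0 .$$

(a) $\Longrightarrow$ (b): Fix a realization with $c\in\mathcal T^*$, and assume $D(c)\ne\emptyset$. Starting from each direction $d$, we try to restore feasibility by a flow. The attempt must fail, and the remaining residual will be $\lambda(d)$.

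*Step 1: Rescaling.* Choose $R$ such that every nonempty $D_B(c)$ meets $\mathbb B_R$. Lemma 2.3 gives a continuous map from $D(c)$ to $Z:=D(c)\cap\mathbb B_R$ that sends each $D_\beta(c)$ into itself. It therefore suffices to construct the field on $Z$.

Choose $\rho\in(0,1]$ with $\rho\|a\|\le1/4$ for each of the vectors $a=c,\nabla g_i,\nabla G_i$. Let $\sigma>0$ be a lower bound for the nonzero singular values of all matrices $JA$, where $J$ is diagonal with entries in $\{0,1\}$. Choose $\delta\in(0,1]$ with $2\|A\|\delta<\rho\sigma^2$. Put $\Phi_t(u):=\Phi(tu)/t$, and fix $t>0$ so small that for all $u\in\mathbb B_{R+1}$:

(i) $tu$ is infeasible if $c^Tu\le-3/4$;

(ii) $|g_i(tu)/t-\nabla g_i^Tu|\le1/4$ and $|G_i(tu)/t-\nabla G_i^Tu|\le1/4$ for all $i$;

(iii) $\|\Phi_t(u)-Au\|\le\delta$ and $\|\Phi_t'(u)-A\|\le\sigma/2$.

If (i) failed along a sequence $t\downarrow0$, compactness would produce $u\in\mathcal T$ with $c^Tu<0$. Properties (ii) and (iii) follow from continuous differentiability.

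*Step 2: The residual.* Let $M:=\|A\|(R+1)+1$. For $d\in Z$, put

$$M_i(d):=M\min\{1,(-2\nabla G_i^Td-1)_+\},\qquad C(d):=\{0\}^p\times\prod_{i\in I}[0,M_i(d)],$$

$$e(d,u):=\Pi_{C(d)}(\Phi_t(u))-\Phi_t(u).$$

The map $e$ is continuous, and it is locally Lipschitz in $u$, uniformly in $d$. For each $i$, either $\nabla H_i^Td=0$ or $M_i(d)=M$. Hence $Ad\in C(d)$ and $\|e(d,d)\|\le\delta$. We claim that, for $\|u-d\|\le\rho$,

$$e(d,u)\ne0,\qquad\text{and}\qquad e_{p+i}(d,u)\ge0\ \text{ if }\ \nabla G_i^Td\le-1.\tag{2}$$

The second assertion holds because no component of $\Phi_t(u)$ exceeds $M$. For the first, suppose that $\Phi_t(u)\in C(d)$. Then $h(tu)=0$ and $H(tu)\ge0$. If $H_i(tu)>0$, then $M_i(d)>0$, so $\nabla G_i^Td<-1/2$, and (ii) and the choice of $\rho$ give $G_i(tu)<0$. Similarly $g(tu)<0$ and $c^Tu\le-3/4$. This contradicts (i).

*Step 3: The flow.* For $d\in Z$, solve

$$\dot u(\tau)=A^Te(d,u(\tau)),\qquad u(0)=d.$$

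Write $e(\tau):=e(d,u(\tau))$ and $v(\tau):=A^Te(\tau)$. Both are locally Lipschitz. Let $J=J(\tau)$ be diagonal, with $J_{kk}=1$ if $e_k(\tau)\ne0$ and $J_{kk}=0$ otherwise.

Where $e_k\ne0$, the $k$-th component of the projection is locally constant. On the zero set of $e_k$, we have $\dot e_k=0$ almost everywhere. Hence $\dot e=-J\Phi_t'(u)v$ almost everywhere. Moreover, $v=(JA)^Te$ lies in the row space of $JA$, so $\|JAv\|\ge\sigma\|v\|$. As long as $\|u-d\|\le\rho$, property (iii) yields, almost everywhere,

$$v^T\dot v=-\|JAv\|^2-(JAv)^T(\Phi_t'(u)-A)v\le-\|JAv\|\Big(\|JAv\|-\frac\sigma2\|v\|\Big)\le-\frac{\sigma^2}2\|v\|^2 .$$

Consequently $\|v(\tau)\|\le\|A\|\delta\exp(-\sigma^2\tau/2)$, and the trajectory has length at most $2\|A\|\delta/\sigma^2<\rho$. It therefore exists for all $\tau\ge0$, stays within distance $\rho$ of $d$, and converges to a point $u_\infty(d)$, uniformly in $d$. Solutions depend continuously on $d$ at each finite time, so $u_\infty$ is continuous.

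Put $\lambda(d):=e(d,u_\infty(d))$. Then $A^T\lambda(d)=\lim v(\tau)=0$, and (2) supplies the remaining properties of a field. □

Since $\mathcal L^*\subseteq\mathcal T^*$ always holds, we obtain the weakest gradient condition for GCQ.

**Corollary 4.3** *The gradients force GCQ if and only if no $c\notin\mathcal L^*$ has a multiplier field. The condition is unchanged if only $C^\infty$ realizations are admitted.*

One simple consequence of Definition 4.1 will be used repeatedly. Call $d$ *strict for $\beta$* if it lies in the linearized cone of that branch and satisfies $\nabla g_i^Td<0$ for all $i$ and $\nabla G_i^Td<0$ for $i\in\beta_1$. If also $c^Td<0$, a positive multiple of $d$ lies in $D_\beta(c)$. Hence

$$c\text{ has a field},\quad\Lambda_\beta=\{0\},\quad d\text{ strict for }\beta\quad\Longrightarrow\quad c^Td\ge0.\tag{3}$$

**Example 4.4** Take the variables $(s,z,a^+,a^-,b^+,b^-)$, the equality constraint $h:=a^++b^+-a^--b^-$, and the four pairs

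$$(H,G)=(a^\pm,\ s\pm z),\qquad(H,G)=(b^\pm,\ s).$$

Here $\kappa=1$. The multipliers of $a^\pm$ and $b^\pm$ equal $\mp\mu$, so $\Lambda_\beta=\{0\}$ whenever $\beta_1$ contains both $b^+$ and $b^-$.

Suppose that $c\notin\mathcal L^*$ has a field. Applying (3) with $\beta_1=\{b^+,b^-\}$ and with $\beta_1=I$ shows that $c_z=0$ and that $c^Td\geq 0$ on $\mathcal L\cap\{s\le0\}$. Thus $c_s<0$, and $D(c)$ contains the line $\{(-1/c_s,z,0,0,0,0)\mid z\in\mathbb R\}$. On this line, $\mu\le0$ for very negative $z$ and $\mu\ge0$ for large $z$. The field must vanish somewhere, a contradiction. So the gradients force GCQ.

This cannot be seen one branch at a time. For $f=-s$, a branch with $D_\beta(\nabla f)\ne\emptyset$ has $\beta_1\subseteq\{a^+\}$ or $\beta_1\subseteq\{a^-\}$, and hence $\Lambda_\beta\ne\{0\}$. Every branch therefore satisfies the Fritz John conditions, although $0$ is a local minimizer in no realization.

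The criteria of [9] do not apply either. Partial MPVC-LICQ and (A2) fail because two of the functions $G_i$ coincide. MPVC-ACQ fails when $h$ is replaced by $h+s^2$, since feasible points with $s>0$ then satisfy $z\ge s$.

The obstruction in this example is connectedness. In corank two, winding numbers appear as well, but these can still be computed.

**Theorem 4.5** *There is an algorithm that decides, for rational gradients with $\kappa\le2$, whether they force GCQ.*

**Proof.** Let $N(c)$ be the nerve of the family $(D_\beta(c))$, that is, the simplicial complex of all nonempty $B\subseteq\mathcal P(I)$ with $D_B(c)\ne\emptyset$. In its barycentric subdivision, let $Y_\beta$ be the subcomplex induced by the vertices $B\ni\beta$. Then $Y_B$ is a cone with apex $B$ if $B\in N(c)$, and is empty otherwise. Lemma 2.3 applies in both directions between $(D_\beta(c))$ and $(Y_\beta)$. Hence $c$ has a field if and only if there is a continuous map $\lambda$ on $N(c)$ with

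$$\lambda(Y_\beta)\subseteq\Lambda_\beta\setminus\{0\}\qquad\text{for all }\beta.\tag{4}$$

There are finitely many candidates $N$ for the nerve. For each of them, the statement "$N=N(c)$ for some $c\notin\mathcal L^*$" is a first-order sentence over the reals, and so is decidable by Tarski's theorem [11]. By Corollary 4.3, it remains to decide (4) for a given $N$.

Identify $W$ with a rational subspace of $\mathbb R^2$. For a simplex $\tau$ of the subdivision, put $C_\tau:=\bigcap_{\beta:\,\tau\subseteq Y_\beta}\Lambda_\beta\setminus\{0\}$. These sets increase with $\tau$, and (4) says that $\lambda(\tau)\subseteq C_\tau$ for all $\tau$. Each $C_\tau$ either equals $\mathbb R^2\setminus\{0\}$ or has at most two components, all contractible.

Run through all choices of a component of $C_v$ for each vertex $v$, and fix a rational point $y_v$ in it. Discard the choice if the two points belonging to some edge $e$ lie in different components of $C_e$. Otherwise, join them by a rational polygonal path in $C_e$. Up to homotopy in $C_e$ with fixed endpoints, every other connecting path arises by adding $n_e\in\mathbb Z$ turns around the origin, where $n_e=0$ unless $C_e=\mathbb R^2\setminus\{0\}$. Now require winding number zero around every triangle. This is a computable system of linear equations in the integers $n_e$, so its solvability is decidable.

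A solution gives a map on the edges that extends over every triangle $\tau$ within $C_\tau$. It then extends over the higher simplices, because the components of each $C_\tau$ have trivial homotopy groups in dimensions at least two. Conversely, let $\lambda$ satisfy (4). Choose the component of $\lambda(v)$, join $y_v$ to $\lambda(v)$ inside it, and prolong the edge paths accordingly. The winding numbers around triangles remain zero, so the system for this choice is solvable. □

## 5 Undecidability for Guignard CQ

In corank three, a multiplier field is essentially a map into the two-dimensional sphere. We use the following result, which is the case $k=2$ of [4, Theorem 1.1(a)].

**Theorem 5.1 (Čadek, Krčál, Matoušek, Vokřínek, Wagner)** *There is a triangulation $\Sigma$ of the two-dimensional sphere for which the following problem is undecidable: given finite simplicial complexes $K_0\subseteq K$ and a simplicial map $\varphi:K_0\to\Sigma$, does $\varphi$ extend to a continuous map $K\to\Sigma$?*

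We turn an instance of this problem into an MPVC. By Steinitz's theorem [12], $\Sigma$ is the boundary complex of a simplicial polytope in $\mathbb R^3$. We may assume that this polytope has rational vertices and contains $[-2,2]^3$ in its interior. Since $\Sigma$ is a retract of $\mathbb R^3\setminus\{0\}$, it is equivalent to ask for an extension $K\to\mathbb R^3\setminus\{0\}$.

Replace $K$ and $K_0$ by their barycentric subdivisions, with vertex sets $V\neq\emptyset$ and $V_0$. Then pairwise adjacent vertices span a simplex of $K$, and every simplex of $K$ with all vertices in $V_0$ belongs to $K_0$. Write $u\nsim v$ for distinct nonadjacent vertices. Put $S(y):=\sum_{v\in V}y_v$, and regard $K$ as a union of faces of $\Delta:=\{\xi\in\mathbb R^V\mid\xi\ge0,\ S(\xi)=1\}$.

Let $F$ be the rational $3\times|V|$ matrix whose column $v$ is $\varphi(v)$ for $v\in V_0$ and is zero otherwise. On $K_0$, we have $F\xi=\varphi(\xi)$ and $\|F\xi\|_\infty>2$. Put

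$$\varepsilon:=\frac1{4|V|\,(1+\max_{j,v}|F_{jv}|)}.$$

The variables of the MPVC are $s$, $w$, $y_v$ $(v\in V)$ and $a_j^\pm,b_j^\pm$ $(j=1,2,3)$. Its ordinary constraints are

$$g:=-S(y)-w\le0,\qquad h_j:=a_j^++b_j^+-a_j^--b_j^-=0\quad(j=1,2,3).\tag{5}$$

Every variable except $s$ controls one vanishing constraint:

$$\begin{array}{c|l}H&G\\ \hline w,\ \ b_j^\pm& s\\ a_j^\pm& S(y)-w\pm(Fy)_j\\ y_v&\sum_{u\nsim v}y_u-\varepsilon S(y)\end{array}\tag{6}$$

We name the indices in $I$ after these variables. An element of $W$ is determined by an arbitrary $\mu\in\mathbb R^3$ through

$$\eta_{a_j^\pm}=\eta_{b_j^\pm}=\mp\mu_j,\qquad\eta_w=\eta_{y_v}=0.\tag{7}$$

Thus $\kappa=3$.

The variable $s$ acts as a switch. For $s<0$, there are enough regular branches to generate half of $\mathcal L$. For $s>0$, the last row of (6) keeps $y/S(y)$ close to $K$, and the middle row imposes the boundary values $\varphi$ on the multiplier $\mu$.

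**Proposition 5.2** *For the data (5), (6), the following statements are equivalent:*

*(a) The map $\varphi$ extends continuously to $K$.*

*(b) For some polynomial realization, $0$ is a global minimizer of $f=-s$.*

*(c) The gradients do not force GCQ.*

**Proof.** (b) $\Longrightarrow$ (c): Let $e_s$ be the unit vector belonging to $s$. Then $-e_s\in\mathcal T^*$, while $e_s\in\mathcal L$. So the realization in (b) violates GCQ.

(c) $\Longrightarrow$ (a): By Corollary 4.3, some $c\notin\mathcal L^*$ has a field. By (7), $\Lambda_\beta=\{0\}$ whenever $\beta_1$ contains all six indices $b_j^\pm$. We apply (3) to two kinds of directions:

- Every $d\in\mathcal L$ with $s<0$, $w>0$ and $y=0$ is strict for the branch with $\beta_2=\{y_v\mid v\in V\}$.
- The direction with $s<0$, $y_v=1$ and all other entries zero is strict for the branch in which $\beta_1$ consists of $y_v$ and all $b_j^\pm$.

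Taking limits and sums gives $c^Td\ge0$ on $\mathcal L\cap\{s\le0\}$. This cone and $e_s$ generate $\mathcal L$, so $c_s<0$.

For $\xi\in K$, let $d(\xi)$ have $s=s_0$, $y=\xi/\varepsilon$ and all other entries zero. Here $s_0$ is so large that $c^Td(\xi)\le-1$ on $K$. We have $\nabla g^Td(\xi)=-1/\varepsilon\le-1$. If $\xi_v>0$, then $\xi_u=0$ for all $u\nsim v$, so $\nabla G_{y_v}^Td(\xi)=-1$. Consequently,

$$d(\xi)\in D_\beta(c)\qquad\text{for}\quad\beta_1:=\{i\mid\nabla G_i^Td(\xi)\le-1\}.$$

By (7), the $\mu$-part of the field at $d(\xi)$ defines a continuous map $\mu:K\to\mathbb R^3\setminus\{0\}$. Since $\nabla G_{a_j^\pm}^Td(\xi)=(1\pm(F\xi)_j)/\varepsilon$, the sign conditions of the field give

$$\mu_j(\xi)\,(F\xi)_j\ge0\qquad\text{whenever }|(F\xi)_j|\ge2.$$

On $K_0$, put $\hat\varphi:=\varphi-\Pi_{[-2,2]^3}\circ\varphi$. This map has no zero, and $\mu^T\hat\varphi\ge0$ and $\varphi^T\hat\varphi\ge0$. The segment between two nonzero vectors with nonnegative inner product avoids the origin. Hence $\mu|_{K_0}$, $\hat\varphi$ and $\varphi$ are homotopic in $\mathbb R^3\setminus\{0\}$. As $\mu$ is defined on all of $K$, the homotopy extension property [8, Proposition 0.16] shows that $\varphi$ extends.

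(a) $\Longrightarrow$ (b): Let $\bar\varphi:K\to\mathbb R^3\setminus\{0\}$ be an extension. For $0\ne y\ge0$, write $[y]:=y/S(y)$. For $\xi\in K$, let $\xi^0$ agree with $\xi$ on $V_0$ and vanish elsewhere, and put

$$\theta(\xi):=\bar\varphi\Big(\big[\xi^0+(\tfrac12-\|F\xi\|_\infty)_+\,(\xi-\xi^0)\big]\Big).$$

The vector in brackets is nonzero, because $\xi^0=0$ implies $F\xi=0$. Its support lies in that of $\xi$. So $\theta:K\to\mathbb R^3\setminus\{0\}$ is well defined and continuous. If $\|F\xi\|_\infty\ge1/2$, then $\bar\varphi$ is evaluated at $[\xi^0]\in K_0$, and therefore

$$\theta(\xi)=F\xi/S(\xi^0).\tag{8}$$

Next, consider the compact set

$$K_\varepsilon:=\Big\{\xi\in\Delta\ \Big|\ \xi_v\Big(\sum_{u\nsim v}\xi_u-\varepsilon\Big)\le0\ \ \forall v\Big\}$$

and the continuous map $r(\xi):=\big[((\xi_v-\varepsilon)_+)_{v\in V}\big]$ on it. For $\xi\in K_\varepsilon$, the vertices with $\xi_v>\varepsilon$ are pairwise adjacent, so $r(\xi)\in K$. Truncation and normalization each move the vector by at most $|V|\varepsilon$ in the $\ell_1$ norm. Hence $\|Fr(\xi)-F\xi\|_\infty\le1/2$. By (8), the nowhere vanishing map $\mu:=\theta\circ r$ satisfies

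$$\mu_j(\xi)\,(F\xi)_j>0\qquad\text{whenever }\xi\in K_\varepsilon\text{ and }|(F\xi)_j|\ge1.\tag{9}$$

The Weierstrass approximation theorem gives a polynomial map $\psi:\mathbb R^V\to\mathbb R^3$ with $\mu^T\psi>0$ on $K_\varepsilon$. After multiplying its monomials by powers of $S$, we may assume that $\psi$ is homogeneous of some degree at least two. Replace $g$ by $g+s^2$ and $h$ by $h-\psi(y)$, and keep (6). This is a polynomial realization.

Suppose that it has a feasible point with $s>0$. The first row of (6) gives $w=0$ and $b^\pm=0$. Hence $S(y)\ge s^2>0$, $\xi:=[y]\in K_\varepsilon$, and $a^+-a^-=\psi(y)$. If $a_j^+>0$, then $(F\xi)_j\le-1$, and so $\mu_j(\xi)<0$ by (9). Likewise, $a_j^->0$ implies $\mu_j(\xi)>0$. Therefore

$$0\ge\mu(\xi)^T(a^+-a^-)=\mu(\xi)^T\psi(y)>0 .$$

This contradiction shows that $s\le0$ on the feasible set. □

The main result follows.

**Theorem 5.3** *Fix an integer $\kappa\ge0$. The problem of deciding whether given rational gradients of corank $\kappa$ force GCQ, with $n,m,p,l$ part of the input, is algorithmically solvable if and only if $\kappa\le2$. For $\kappa=3$, it remains unsolvable when $m=1$, $p=3$ and the $\nabla H_i$ are distinct coordinate vectors.*

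**Proof.** Theorem 4.5 covers $\kappa\le2$. The data (5), (6) are computable from $(K,K_0,\varphi)$, so Theorem 5.1 and Proposition 5.2 cover $\kappa=3$.

For $\kappa>3$, append $\kappa-3$ copies of the pair $(H,G)=(-g,g)$. Each copy raises the corank by one and changes neither $\mathcal L$ nor any $D(c)$. A field for the old data extends by zeros to a field for the new data.

Conversely, let $\lambda=(\mu,\eta)$ be a field for the new data. Multiplying $A^T\lambda(d)=0$ by $d$ gives $\sum_i\eta_i(d)\nabla H_i^Td=0$, a sum of nonnegative terms. The new indices have $\nabla H_i^Td\ge1$, so their multipliers vanish, and $\lambda$ is a field for the old data. By Corollary 4.3, the answer is unchanged. □

**Corollary 5.4** *The following hold already for rational data with $\kappa=3$.*

*(a) The set of gradient data that force GCQ is not recursively enumerable.*

*(b) There is no computable function of the gradients that bounds the least degree of a polynomial realization violating GCQ, whenever such a realization exists.*

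*(c) It is undecidable whether GCQ holds for all polynomial realizations, and whether the gradients force MPVC-GCQ.*

*(d) Given also a rational vector $c$, it is undecidable whether $0$ is a local minimizer for some realization and some $C^1$ objective with $\nabla f(0)=c$.*

**Proof.** For each $k$, the existence of a polynomial realization of degree at most $k$ that violates GCQ is a first-order sentence over the reals, and so is decidable [11]. By Proposition 5.2 and its proof, $\varphi$ extends if and only if this sentence is true for some $k$. A computable bound on $k$ would contradict Theorem 5.1, which proves (b). So would an enumeration of the forcing data, run alongside the search over $k$. This proves (a).

The first part of (c) follows from Proposition 5.2. For the second, note that $\mathcal L_{MPVC}$ contains $e_s$ and the strict directions used in that proof. Hence $\mathcal L_{MPVC}^*=\mathcal L^*$, and MPVC-GCQ coincides with GCQ for these data.

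For (d), take $c=-e_s$. If $\varphi$ extends, Proposition 5.2(b) supplies a realization. Otherwise, $c\notin\mathcal L^*=\mathcal T^*$ in every realization. □

The data accepted by a criterion with finite, machine-checkable certificates form a recursively enumerable set, and they still do after finitely many additions. By (a), any such gradient criterion that implies GCQ misses infinitely many data that force GCQ.

## 6 Final Remarks

The weakest gradient conditions for ACQ and GCQ are very different. The first is a matter of linear programming. The second is the absence of certain continuous multiplier fields, and it is undecidable from corank three on. Verifiable gradient conditions for GCQ can therefore always be improved, but never completed.

Our negative results concern what the gradients imply. For a single MPVC given by polynomials with rational coefficients, GCQ at a rational point is decidable by Tarski's theorem. We have made no attempt to make the algorithm of Theorem 4.5 efficient. Also, Theorem 4.2 produces smooth realizations, and polynomial ones were obtained only for the family in Section 5.

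Finally, the proof of Theorem 4.2 uses that each $G_i$ enters the branches only through an inequality, which a higher-order term can tighten. Complementarity constraints lack this property, and we leave the corresponding question for them open.
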